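\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vt}[1]{\boldsymbol{#1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\median}{median}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\vol}{vol}

\title{Inverse optimization for apportionment rules:\\ a sharp quantitative Balinski--Young theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the Balinski--Young theorem, an apportionment rule that satisfies quota must exhibit the population paradox.
We determine how large the paradoxes must be and how many censuses they must affect.
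Our tool is inverse optimization: we ask how much the populations have to be reweighted to turn the outputs of a rule into divisor apportionments.
For four or more regions and any fixed house size, this amount equals the size of the largest paradox of the rule, up to an absolute constant factor.
For large houses, we find the exact tradeoff between paradox size and deviation from quota near every population profile.
For a random census and any given region, we find the exact tradeoff among three quantities: the deviation from quota, the size of the paradoxes, and the probability of the censuses that are exempted from both requirements.
The lower bounds assume no symmetry or continuity, and weighted Webster methods attain them.
Finally, up to an error that vanishes with the number of regions, no rule satisfies both axioms on a more probable set of censuses than the Webster method.
\end{abstract}

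\section{Introduction}
\label{sec:intro}

An apportionment rule converts the populations of $n$ regions into whole numbers of seats with a prescribed total $K$.
Two requirements are central to the theory.
A rule satisfies \emph{quota} if each region receives its proportional share rounded up or down.
It avoids the \emph{population paradox} if no region ever loses a seat while a more slowly growing region gains one.
Under symmetry and other regularity assumptions, Balinski and Young~\cite{BY} proved that only divisor methods avoid the paradox, and that the two requirements are incompatible for $n\ge4$.

Both theorems are qualitative.
They leave open whether a rule with only tiny paradoxes must resemble a divisor method.
They also leave open whether a well-designed rule could satisfy quota with paradoxes that are negligibly small or negligibly rare.

Kawane, Nagano, and Izunaga~\cite{KNI} recently evaluated a single observed apportionment by the smallest reweighting of the regions under which a chosen divisor method produces it.
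We apply their idea to all outputs of a rule at once.
The resulting distance turns out to be equivalent to the size of the population paradox, and their weighted divisor methods turn out to give the optimal compromises between the two requirements.

The closest earlier results are of two kinds.
The first kind weakens the hypotheses of the impossibility theorem.
G\"olz, Peters, and Procaccia~\cite{GPP} removed the auxiliary assumptions using five regions, and Varshney~\cite{Varshney} treated four regions by comparing different house sizes.
The second kind analyzes particular methods.
Balinski and Young~\cite{BY} observed that the Webster method rarely violates quota.
Janson~\cite{Janson} found the limit law of its deviation from quota, and Wunder and Cutrone~\cite{WC} computed violation probabilities for the five classical divisor methods with three regions.
Cembrano et al.~\cite{CCSTV} bounded the deviation of randomized stationary divisor methods.
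In contrast, we optimize over arbitrary rules, including rules that do exhibit paradoxes.

We prove the following, where $s_i$ denotes the population share of region $i$.
\begin{itemize}
\item For $n\ge4$ and any $K$, a rule whose paradoxes have size at most $\eps$ is a divisor method, with region-specific criteria, up to weights within a factor $e^{11\eps}$ of each other (Theorem~\ref{thm:stability}).
\item As $K\to\infty$, the attainable combinations of quota deviations and paradox sizes near any population profile form an explicit polyhedron (Theorem~\ref{thm:frontier}).
In particular, the largest paradox of the best quota rule has asymptotic size
\[
\frac1K\max\Bigl\{0,\ \lambda^*-\frac1{\max_i s_i}\Bigr\},
\qquad\text{where}\quad \sum_i\min\{1,\lambda^*s_i\}=n-2 .
\]
\item For a random census, we determine the largest limiting probability of a set on which a given region is within $D$ seats of its quota and its paradoxes have size at most $\eps/K$ (Theorem~\ref{thm:main}).
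For $\eps=0$, the Webster method is optimal for every region and every $D$ simultaneously.
\item The Webster method also maximizes the limiting probability of a set on which there is no paradox and all regions satisfy quota, up to an additive error $O(n^{-1/18})$.
For $n=4$ there is no error (Theorem~\ref{thm:joint}).
\end{itemize}

Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:inverse} formulates the inverse problem and relates it to paradoxes.
Section~\ref{sec:theory} proves the tradeoffs, Section~\ref{sec:japan} evaluates them for the prefectures of Japan, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Rules and paradoxes}

Let $N=\{1,\dots,n\}$ with $n\ge3$.
A \emph{census} is a vector $\vt p\in\R^n_{>0}$.
Its \emph{shares} are $s_i=p_i/\sum_jp_j$, and its \emph{quotas} are $q_i=Ks_i$.
Let $\Delta$ be the open simplex of share vectors.
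A \emph{record} is a pair $(\vt p,\vt x)$ of a census and a vector $\vt x\in\Z^n_{\ge0}$ with $\sum_ix_i=K$.

A \emph{rule} $M$ is any set of records with a common house size $K$.
Its \emph{domain} is the set of censuses that occur in it.
Thus a rule may be partial or multivalued.
It \emph{satisfies quota} if $|x_i-q_i|<1$ for all regions in all records.

For $i\ne j$, let $\pi_{ij}(M)$ be the least $\pi\in[0,\infty]$ such that any two records $(\vt p,\vt x),(\vt p',\vt x')\in M$ satisfy
\begin{equation*}
x'_i<x_i\ \text{ and }\ x'_j>x_j
\quad\Longrightarrow\quad
\log\frac{p'_i}{p'_j}-\log\frac{p_i}{p_j}\le\pi .
\end{equation*}
Then $\pi_{ij}=\pi_{ji}$.
We call $\pi(M):=\max_{i\ne j}\pi_{ij}(M)$ the \emph{paradox size} of $M$.
For instance, $\pi(M)=0.01$ means that a region can outgrow another by about one percent and still lose a seat while the other gains one.
Every population monotone rule has $\pi(M)=0$.

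We relax monotonicity by allowing $\pi(M)>0$ and by restricting the domain.
These relaxations parallel the indices of Afriat~\cite{Afriat} and of Houtman and Maks~\cite{HM} in revealed preference theory.

\subsection{The Webster method}

The Webster method chooses $\vt x$ with $\sum_ix_i=K$ and $|x_i-\lambda p_i|\le1/2$ for all $i$ and some $\lambda>0$.
Let $U,U_1,\dots,U_n$ be uniform on $[-1/2,1/2]$ and independent of each other and of the census.
Put
\[
V:=U_3+\dots+U_n,\qquad \psi_D(t):=\Pr[\,|t+U|\le D\,].
\]
The function $\psi_D$ is even, $1$-Lipschitz, and nonincreasing in $|t|$.

\begin{lemma}[{Janson~\cite[Theorem~3.7 and Section~6]{Janson}}]\label{lem:janson}
Let $\vt s$ have a density on $\Delta$, and let $\vt x$ be its Webster apportionment.
As $K\to\infty$, the vector $\vt x-\vt q$ converges in distribution to the vector with components
\[
X_i=s_i\sum_{j\in N}\tilde U_j-\tilde U_i .
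\]
Here $J$ is an index with $\Pr[J=j\mid\vt s]=s_j$, independent of the uniform variables, $\tilde U_J=-1/2$, and $\tilde U_j=U_j$ for $j\ne J$.
Given $\vt s$, the variable $X_i$ is distributed as $U+s_iV$.
\end{lemma}

We also use two standard facts.
A convolution of even unimodal functions is even and unimodal, and the density of a sum of $m$ of the variables $U_j$ is $O(m^{-1/2})$.

\section{Inverse optimization for rules}
\label{sec:inverse}

\subsection{Forward and inverse problems}

Since we do not assume symmetry, each region has its own \emph{criterion}, a nondecreasing function $d_i\colon\Z_{\ge0}\to\R_{\ge0}$.
We set $d_i(-1)=0$.
As in~\cite{KNI}, the \emph{weighted divisor method} with weights $\vt w\in\R^n_{>0}$ produces the record $(\vt p,\vt x)$ if, for some $\lambda>0$,
\begin{equation}\label{eq:forward}
d_i(x_i-1)\le\lambda p_i/w_i\le d_i(x_i)\qquad(i\in N).
\end{equation}
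The inverse problem of~\cite{KNI} minimizes $\sum_i|w_i-1|$ over the weights that produce a given record and satisfy $\sum_iw_i=n$.
We denote its value by $\OPT$.

It is convenient to minimize the \emph{spread} $\log(\max_iw_i/\min_iw_i)$ instead.
Put $a_i=d_i(x_i-1)/p_i$ and $b_i=d_i(x_i)/p_i$.
If $\min_jb_j=0$, no weights exist, and we let the least spread be $+\infty$.
Otherwise it is
\begin{equation}\label{eq:omega}
\omega_{\vt d}(\vt p,\vt x)=\max\Bigl\{0,\ \log\frac{\max_ia_i}{\min_jb_j}\Bigr\}.
\end{equation}
Indeed, \eqref{eq:forward} forces $w_ia_i\le w_jb_j$, and the choice $\lambda=\min_jb_j$, $w_i=\min\{1,\lambda/a_i\}$ attains this bound.
Weights of mean one satisfy $\min_iw_i\le1\le\max_iw_i$, so the two objectives are comparable:
\begin{equation}\label{eq:opt}
1-e^{-\omega_{\vt d}}\le\OPT\le n(e^{\omega_{\vt d}}-1).
\end{equation}
The \emph{inverse value} of a rule is
\[
\Omega(M):=\inf_{\vt d}\ \sup_{(\vt p,\vt x)\in M}\omega_{\vt d}(\vt p,\vt x).
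\]
The criteria are common to all records, whereas the weights may vary.

\begin{lemma}\label{lem:easy}
If all records of $M$ are produced by the same criteria, with weights satisfying $|\log(w_i/w_j)|\le t$, then $\pi_{ij}(M)\le2t$.
In particular, $\pi(M)\le2\Omega(M)$.
\end{lemma}

\begin{proof}
If $x'_i<x_i$, then \eqref{eq:forward} gives $\lambda'p'_i/w'_i\le d_i(x'_i)\le d_i(x_i-1)\le\lambda p_i/w_i$.
Likewise, $x'_j>x_j$ gives $\lambda p_j/w_j\le\lambda'p'_j/w'_j$.
Multiplying these inequalities yields $(p'_i/p'_j)/(p_i/p_j)\le(w'_i/w'_j)(w_j/w_i)\le e^{2t}$.
\end{proof}

\subsection{Equivalence of the inverse value and the paradox size}

The converse of Lemma~\ref{lem:easy} is a stable form of the characterization theorem of~\cite{BY}.
Like the original proof, ours starts from the extreme population ratios at which one seat is awarded ahead of another.

\begin{theorem}[Stability]\label{thm:stability}
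Let $n\ge4$ and $K\ge1$.
Let $M$ be a rule with domain $\R^n_{>0}$ in which each region receives all $K$ seats in some record.
Then
\[
\tfrac12\,\pi(M)\le\Omega(M)\le11\,\pi(M).
\]
More precisely, there are positive criteria $\vt d$ with $\omega_{\vt d}(\vt p,\vt x)\le11\pi(M)$ for every record.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:easy}, only the last statement needs proof.
Let $\eps=\pi(M)<\infty$, and write $t_i=\log p_i$.
A \emph{slot} is a pair $(i,k)$ with $1\le k\le K$.
It is \emph{filled} in a record if $x_i\ge k$, and \emph{empty} otherwise.
For slots $u=(i,k)$ and $v=(j,l)$ with $i\ne j$, define
\[
\alpha(u,v):=\inf\{t_i-t_j\mid\text{records in which $u$ is filled and $v$ is empty}\}.
\]
Such records exist by assumption.
Comparing them with records of the opposite kind shows that $\alpha$ is finite and that
\begin{equation}\label{eq:two}
\alpha(u,v)+\alpha(v,u)\ge-\eps .
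\end{equation}
Moreover, $\alpha(u,v)$ is nondecreasing in $k$ and nonincreasing in $l$.

\emph{Triangles.}
Take slots of three distinct regions, say $u_i=(i,k_i)$ for $i=1,2,3$, with $\sum_{i=1}^3(k_i-1)<K$.
We claim that
\begin{equation}\label{eq:three}
\alpha(u_1,u_2)+\alpha(u_2,u_3)+\alpha(u_3,u_1)\le2\eps .
\end{equation}
Otherwise, there are $\gamma>\eps$ and $t_1,t_2,t_3$ with
\[
t_1-t_2+2\gamma<\alpha(u_1,u_2),\qquad t_2-t_3<\alpha(u_2,u_3),\qquad t_3-t_1<\alpha(u_3,u_1).
\]
For each $z\in\R$, choose a record with log-populations $(t_1,t_2,t_3,z,\dots,z)$.
By the definition of $\alpha$, the three slots are all filled or all empty in this record.

A region $j$ can hold a seat only if $t_j-t_i\ge\alpha((j,1),(i,K))$ for all $i\ne j$.
For very small $z$, the first three regions therefore hold all $K$ seats, and the three slots are filled.
For very large $z$, these regions hold no seats, and the slots are empty.
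Hence there are $z,z'$ with $|z-z'|<\gamma-\eps$ such that the slots are filled at $z$ and empty at $z'$.

Now take a record with log-populations $(t_1+\gamma,t_2-\gamma,t_3,z,\dots,z)$.
Relative to the record at $z$, region~1 has outgrown every other region by more than $\eps$.
It cannot have lost a seat, so $u_1$ is filled.
Relative to the record at $z'$, every other region has outgrown region~2 by more than $\eps$, so $u_2$ is empty.
Thus $\alpha(u_1,u_2)\le t_1-t_2+2\gamma$, a contradiction.

\emph{Construction of the criteria.}
Put $c(u,v)=(\alpha(u,v)-\alpha(v,u))/2$ and $\kappa=7\eps/2$.
By \eqref{eq:two}, we have $c\le\alpha+\eps/2$.
Applying \eqref{eq:three} in both orientations gives
\begin{equation}\label{eq:cocycle}
|c(u_1,u_2)+c(u_2,u_3)+c(u_3,u_1)|\le\kappa
\end{equation}
for every triple as above.
Let $o_m=(m,1)$, and let $g_1=0$ and $g_m=c(o_m,o_1)$ for $m\ne1$.
Then $|c(o_m,o_{m'})+g_{m'}-g_m|\le\kappa$ for all $m\ne m'$.

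For $u=(i,k)$ and $m\ne i$, put $\varphi_m(u)=c(u,o_m)+g_m$.
Applying \eqref{eq:cocycle} to $u,o_m,o_{m'}$ shows that $|\varphi_m(u)-\varphi_{m'}(u)|\le2\kappa$.
Hence
\[
\varphi(u):=\tfrac12\Bigl(\max_{m\ne i}\varphi_m(u)+\min_{m\ne i}\varphi_m(u)\Bigr)
\]
is within $\kappa$ of every $\varphi_m(u)$.
It is nondecreasing in $k$, so $d_i(k):=\exp\varphi((i,\min\{k+1,K\}))$ is a criterion.

Finally, take a record and distinct regions $i,j$ with $x_i\ge1$.
Let $u=(i,x_i)$, $v=(j,x_j+1)$, and $m\notin\{i,j\}$.
Since $x_i-1+x_j<K$, inequality \eqref{eq:cocycle} applies to $u,v,o_m$.
Therefore
\[
t_i-t_j\ge\alpha(u,v)\ge\varphi_m(u)-\varphi_m(v)-\kappa-\frac\eps2\ge\varphi(u)-\varphi(v)-11\eps .
\]
This says that $a_i\le e^{11\eps}b_j$.
The same inequality is trivial if $i=j$ or $x_i=0$, and \eqref{eq:omega} completes the proof.
\end{proof}

\begin{remark}
A rule that guarantees one seat to every region is covered by applying Theorem~\ref{thm:stability} to the remaining $K-n$ seats.
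\end{remark}

\section{Exact tradeoffs with quota}
\label{sec:theory}

From now on, censuses are normalized to lie in $\Delta$.
We fix $n$ and let $K\to\infty$.
One seat then corresponds to a relative change of order $1/K$ in the populations, and this is the scale on which we measure paradoxes.

\subsection{The worst case near a population profile}

Fix $\vt s\in\Delta$, bounds $D_i\ge1/2$, and tolerances $\eps_{ij}=\eps_{ji}\ge0$.
We call $(\vt D,\vt\eps)$ \emph{attainable at $\vt s$} if, for every $\gamma>0$, there is a neighborhood of $\vt s$ which, for infinitely many $K$, is the domain of a rule with
\[
|x_i-q_i|\le D_i+\gamma\ \text{ in all records},\qquad K\pi_{ij}\le\eps_{ij}+\gamma\ \text{ for all }i\ne j .
\]

\begin{theorem}[Attainable region]\label{thm:frontier}
The pair $(\vt D,\vt\eps)$ is attainable at $\vt s$ if and only if there is $\vt c\in\R^n_{\ge0}$ with
\begin{equation}\label{eq:poly}
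\sum_{i\in N}s_ic_i=n-2,\qquad s_ic_i\le2D_i-1\quad(i\in N),\qquad |c_i-c_j|\le\eps_{ij}\quad(i\ne j).
\end{equation}
In this case, it is attained for all large $K$ by the following weighted Webster method: round each $q_i+s_ic_i\tau$ to a nearest integer, choosing $\tau\in[-1/2,1/2]$ and breaking ties so that the total is $K$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.}
Put $\rho_i=s_ic_i$.
The totals obtainable at $\tau$ are the integers from $A(\tau)=\sum_i\lceil q_i+\rho_i\tau-\frac12\rceil$ to $B(\tau)=\sum_i\lfloor q_i+\rho_i\tau+\frac12\rfloor$.
Since $\sum_i\rho_i=n-2$, we have $A(-\frac12)<K+1$ and $B(\frac12)>K-1$.
The sets $\{A\le K\}$ and $\{B\ge K\}$ are therefore nonempty closed subsets that cover $[-\frac12,\frac12]$.
They must intersect, so a suitable $\tau$ exists.

The outcome satisfies $|x_i-q_i|\le(1+\rho_i)/2\le D_i$.
It is the Webster apportionment with weights $w_i=q_i/(q_i+\rho_i\tau)$.
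As $\vt q/K\to\vt s$ and $K\to\infty$, we have $K\log(w_i/w_j)=\tau(c_j-c_i)+o(1)$.
Lemma~\ref{lem:easy} gives the bound on $\pi_{ij}$.

\emph{Necessity.}
Fix $\gamma>0$, and replace $D_i$ by $D_i+\gamma$ and $\eps_{ij}$ by $\eps_{ij}+2\gamma$.
By compactness, it suffices to solve \eqref{eq:poly} for these larger values.

Let $c_j$ be the minimum of $(2D_{i_0}-1)/s_{i_0}+\eps_{i_0i_1}+\dots+\eps_{i_{m-1}i_m}$ over all paths $i_0,\dots,i_m=j$ with $m\ge0$.
This vector is nonnegative and satisfies the inequalities in \eqref{eq:poly}.
Scaling it down preserves them, so we need only show that $\sum_js_jc_j\ge n-2$.
The shortest paths form a rooted forest on $N$.
In it, $c_j=(2D_j-1)/s_j$ for a root $j$, and $c_j=c_i+\eps_{ij}$ if $j$ has parent $i$.
Let $m_j$ be the number of vertices on the path from $j$ to its root.

Fix a large constant $R$, and consider only records with $\|\vt q-K\vt s\|_\infty\le R$.
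For large $K$, every such $\vt q$ with sum $K$ has a record, and
\[
K\log(q_i/q_j)=K\log(s_i/s_j)+q_i/s_i-q_j/s_j+o(1).
\]
For integers $k,l$, consider the quantity $z=(q_i-k)/s_i-(q_j-l)/s_j$, and put $C=2\max_iD_i/s_i$.
We have $z\ge-C$ on records with $x_i\ge k$ and $x_j<l$, and $z\le C$ on records with $x_i<k$ and $x_j\ge l$.
By the paradox bound, a value of the second kind exceeds a value of the first kind by at most $\eps_{ij}$.
Let $\beta_{ij}(k,l)$ be the larger of $-C$ and the supremum of $z-\eps_{ij}/2$ over the records of the second kind.
Then $|\beta_{ij}|\le C$, and
\begin{align}
x_i\ge k,\ x_j<l\quad&\Longrightarrow\quad z\ge\beta_{ij}(k,l)-\eps_{ij}/2,\label{eq:beta1}\\
x_i<k,\ x_j\ge l\quad&\Longrightarrow\quad z\le\beta_{ij}(k,l)+\eps_{ij}/2.\label{eq:beta2}
\end{align}
For $\vt y\in\Z^n$, define $a_j=(D_j-1)/s_j$ for a root $j$, and $a_j=a_i-\beta_{ij}(y_i,y_j)+\eps_{ij}/2$ if $j$ has parent $i$.
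Put $h(\vt y)=\sum_js_ja_j$.
We claim that, for $\|\vt y-K\vt s\|_\infty\le R/2$,
\begin{equation}\label{eq:h}
h(\vt y)\ge-1\ \text{ if }\sum_jy_j=K+1,\qquad
h(\vt y)\le\sum_js_jc_j+1-n\ \text{ if }\sum_jy_j=K+n-1 .
\end{equation}

If the first inequality fails, choose $\kappa>0$ so that the numbers $q_j=y_j+s_j(a_j+\kappa m_j)$ sum to $K$.
The distance from $\vt q$ to $\vt y$ is bounded independently of $R$ and $K$, so $\vt q$ has a record among those considered.
Every root has $q_j>y_j-1+D_j$, and hence $x_j\ge y_j$.
By \eqref{eq:beta1}, this inequality passes from each parent to its children.
Thus $\sum_jx_j\ge K+1$, which is impossible.

If the second inequality fails, choose $\kappa>0$ so that the numbers $q_j=y_j+s_j(a_j-c_j-\kappa m_j)$ sum to $K$.
Every root has $q_j<y_j-D_j$, and hence $x_j<y_j$.
By \eqref{eq:beta2}, this passes to all regions, and $\sum_jx_j\le K-1$.
This contradiction proves \eqref{eq:h}.

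We now average \eqref{eq:h}.
Take an integer vector $\vt y^0$ with sum $K+1$ and $\|\vt y^0-K\vt s\|_\infty\le2$.
With $\vt e_i$ denoting the unit vectors, let
\[
\vt y=\vt y^0+\sum_{i<j}N_{ij}(\vt e_i-\vt e_j),\qquad \vt y'=\vt y+(n-2)\vt e_1,
\]
where the $N_{ij}$ are independent and uniform on $\{0,\dots,L\}$, and $R$ is large compared with $nL$.
Given $i$ and $j$, pick $m\notin\{i,j\}$.
The coordinates $i,j$ of $\vt y'$ agree with those of $\vt y+(n-2)(\vt e_1-\vt e_m)$.
The law of this last vector is within total variation distance $n/L$ of the law of $\vt y$.
Up to a constant, $h$ is a sum of fewer than $n$ functions, each bounded by $C$ and depending on two coordinates.
Hence $\E h(\vt y')=\E h(\vt y)+O(1/L)$.
By \eqref{eq:h}, we obtain $\sum_js_jc_j\ge n-2-O(1/L)$, and $L$ is arbitrary.
\end{proof}

For quota rules, the system \eqref{eq:poly} reduces to one monotone scalar equation, as does the inverse problem in~\cite{KNI}.

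\begin{corollary}[The smallest unavoidable paradox]\label{cor:quota}
Let $\lambda^*$ solve $\sum_i\min\{1,\lambda^*s_i\}=n-2$, let $s_{\max}=\max_is_i$, and put $\eps^*=\max\{0,\lambda^*-1/s_{\max}\}$.
\begin{enumerate}
\item[(i)] If $\eps>\eps^*$, then on some neighborhood of $\vt s$ and for all large $K$, there is a quota rule with $\pi\le\eps/K$ and $\Omega\le\eps/(2K)$.
\item[(ii)] If $0\le\eps<\eps^*$, then on any neighborhood of $\vt s$ and for all large $K$, every quota rule has $\pi>\eps/K$ and $\Omega>\eps/(2K)$.
\end{enumerate}
Moreover, $\eps^*>0$ if and only if $s_{\max}>1/(n-2)$.
\end{corollary}

\begin{proof}
Take $D_i=1$ and $\eps_{ij}=\eps$.
The largest vector satisfying the inequalities in \eqref{eq:poly} is $c_i=\min\{1/s_i,\,1/s_{\max}+\eps\}$.
Hence \eqref{eq:poly} is solvable exactly when $\eps\ge\eps^*$.
Setting $\eps=0$ gives the last assertion, and Theorem~\ref{thm:frontier} and Lemma~\ref{lem:easy} give (ii).

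For (i), move a solution for $\eps^*$ slightly toward the vector with $s_ic_i=(n-2)/n$.
Then $s_ic_i<1$ and $|c_i-c_j|<\eps$ for all $i,j$.
The rule of Theorem~\ref{thm:frontier} now satisfies quota, and its weights have spread at most $\eps/(2K)$.
\end{proof}

In particular, for $n\ge4$, the impossibility theorem holds without auxiliary assumptions at every sufficiently large fixed house size, in any neighborhood of any profile with $s_{\max}>1/(n-2)$.

\subsection{Seat thresholds under a random census}

We next allow a rule to give up on some censuses.
Let the census $\vt s$ be random with a fixed density on $\Delta$.
Let $M_K$ be a sequence of rules with measurable domains $G_K$.
The sequence is \emph{asymptotically proportional} if $\|\vt x-\vt q\|_\infty=o(K)$ uniformly over its records.
Quota rules and the classical divisor methods have this property.

Fix a region $i$, and write $r_j=p_j/p_i$ for $j\ne i$.
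The first lemma replaces the seat number of $i$ by a monotone function defined on all censuses.

\begin{lemma}\label{lem:envelope}
Let $M_K$ be asymptotically proportional, with domains in a fixed compact subset of $\Delta$.
Suppose that $\pi_{ij}(M_K)\le2\omega$ for all $j\ne i$, where $\omega=\omega_K\ge0$.
For large $K$, there are numbers $\theta_j(k,l)$ $(k,l\ge1)$, nonincreasing in $k$ and nondecreasing in $l$, such that
\begin{equation}\label{eq:theta}
e^{-\gamma}\,l/k\le\theta_j(k,l)\le e^{\gamma}\,l/k,\qquad\text{where }\gamma=\gamma_K\to0,
\end{equation}
and such that the following holds.
Define
\begin{gather*}
f_j^k(r):=|\{l\ge1\mid\theta_j(k,l)<r\}|,\qquad
S_k:=\Bigl\{\vt r\Bigm|k+\sum_{j\ne i}f_j^k(r_j)\le K\Bigr\},\\
y(\vt r):=|\{k\ge1\mid\vt r\in S_k\}| .
\end{gather*}
Then $y$ is nonincreasing in $\vt r$, we have $\sup|y-q_i|=o(K)$, and every record satisfies
\begin{equation}\label{eq:sandwich}
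y(e^{\omega'}\vt r)\le x_i\le y(e^{-\omega}\vt r)\qquad\text{for all }\omega'>\omega .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\gamma\to0$ so that $r_j$ is within a factor $e^\gamma$ of $x_j/x_i$ in every record.
Let $\theta_j(k,l)$ be the larger of $e^{-\gamma}l/k$ and the supremum of $e^{-\omega}r_j$ over the records with $x_i\ge k$ and $x_j<l$.
The monotonicity of $\theta_j$ and \eqref{eq:theta} are immediate.
The sets $S_k$ are closed downward and shrink as $k$ grows.
Hence $y$ is nonincreasing, and $y(\vt r)\ge k$ is equivalent to $\vt r\in S_k$.
By \eqref{eq:theta}, we have $e^{-\gamma}kr-1\le f_j^k(r)\le e^\gamma kr$.
Since $q_i=K/(1+\sum_jr_j)$, this gives $\sup|y-q_i|=o(K)$.

Take a record.
For $k=x_i$, the definition of $\theta_j$ gives $f_j^k(e^{-\omega}r_j)\le x_j$, so $e^{-\omega}\vt r\in S_k$.
For $k=x_i+1$, the paradox bound and the choice of $\gamma$ give $\theta_j(k,x_j)\le e^\omega r_j$.
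Hence $f_j^k(e^{\omega'}r_j)\ge x_j$, and $e^{\omega'}\vt r\notin S_k$.
\end{proof}

A \emph{line} is a set of censuses obtained by varying $p_i$ alone and normalizing.
It is specified by the vector $\vt u=\vt r/\sum_jr_j$ and parametrized by $q=q_i\in(0,K)$ through $\vt r=(K/q-1)\vt u$.
On a line, $y$ is a nondecreasing function of $q$.
For $1\le k\le K$, let $T_k(\vt u):=\inf\{q\mid y\ge k\}$.
The \emph{offset} of a census is
\[
Y:=T_k(\vt u)-\bigl(k-\tfrac12\bigr),\qquad\text{where }k=\lceil q_i\rceil .
\]
It measures how far from the ideal point $k-\frac12$ region $i$ gains its $k$th seat.

\begin{lemma}\label{lem:line}
On every line and for every interval $I\subseteq(0,K)$, the set $\{q\in I\mid |y-q|\le D\}$ has length $\int_I\psi_D(Y)\,dq+O(D+1)$, with an absolute implied constant.
\end{lemma}

\begin{proof}
At a cost of $O(1)$, we may assume that $I=[k_0,k_1]$ with integers $1\le k_0\le k_1<K$.
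Replacing the condition $q\in I$ by $y\in I$ changes the length by $O(D)$.
Put $\Phi(t)=\median(-D,t,D)$.
The set on which $y=k$ and $|k-q|\le D$ has length $\Phi(T_{k+1}-k)-\Phi(T_k-k)$.
Sum this over $k_0\le k\le k_1$, and group the terms by $T_k$.
Apart from two terms of size at most $D$, the sum is
\[
\sum_{k=k_0+1}^{k_1}\bigl(\Phi(T_k-k+1)-\Phi(T_k-k)\bigr)=\sum_{k=k_0+1}^{k_1}\psi_D\bigl(T_k-k+\tfrac12\bigr)=\int_I\psi_D(Y)\,dq.\qedhere
\]
\end{proof}

The next lemma is the key step.
However the thresholds $\theta_j$ are chosen, the indivisibility of the other regions' seats disperses the offset at least as much as $s_iV$.

\begin{lemma}[Dispersion of the offset]\label{lem:key}
For any sequence of monotone thresholds satisfying \eqref{eq:theta}, any density on $\Delta$, and any $a>0$,
\[
\limsup_{K\to\infty}\Pr[\,|Y|<a\,]\le\Pr[\,s_i|V|<a\,].
\]
\end{lemma}

\begin{proof}
Relabel the regions so that $i=n$.
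The densities satisfying the claim form a convex set that is closed in $L^1$.
We may therefore assume that $(s_i,u_1,\dots,u_{n-2})$ is uniform on $I\times Q$, where $I$ is a compact interval and $Q$ is a compact box, both interior to their ranges.
Given $k=\lceil q_i\rceil$, the vector $(u_1,\dots,u_{n-2})$ is still uniform on $Q$.
By compactness, it suffices to consider a sequence with $k/K\to t\in I$, and to bound the fraction of $Q$ on which $|T_k-k+\frac12|<a$ by $\Pr[t|V|<a]+o(1)$.

\emph{Reduction to slabs.}
Put
\[
\sigma_1=\frac K{k-\frac12+a}-1,\qquad \sigma_2=\frac K{k-\frac12-a}-1,\qquad h=\sigma_2-\sigma_1 .
\]
Then $\sigma_1$ and $\sigma_2$ tend to $\sigma=1/t-1$, and $kh\to2a/t$.
The event in question implies $\sigma_1\vt u\in S_k$ and $\sigma_2\vt u\notin S_k$.
Since $S_k$ is closed downward, its fraction is at most $v_1-v_2$.
Here $v_m$ is the fraction of the points $\vt z\in\sigma_mQ$ that satisfy
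\begin{equation}\label{eq:slice}
\Bigl(\vt z,\ \sigma_m-\sum_{j=1}^{n-2}z_j\Bigr)\in S_k .
\end{equation}
Replacing both boxes $\sigma_mQ$ by the single box $\sigma Q$ changes $v_1$ and $v_2$ by $o(1)$.
After this replacement, $v_1-v_2$ is the fraction of $\sigma Q$ on which \eqref{eq:slice} holds for $m=1$ and fails for $m=2$.
Call this set $F$.

Let $L_j$ be the length of the $j$th side of $\sigma Q$.
By \eqref{eq:theta}, the points $\theta_j(k,l)$, $l\ge1$, cut this side into at most $m_j$ intervals, where $m_j$ is an integer with $m_j/(kL_j)\to1$.
We add intervals of length zero so that there are exactly $m_j$.
The products of these intervals divide $\sigma Q$ into cells.

In the interior of a cell, the counts $f_j^k(z_j)$ are constant.
There, \eqref{eq:slice} says that the last coordinate is at most a constant, or it never holds.
Hence, within each cell, $F$ confines $\sum_jz_j$ to an interval of length $h$.

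\emph{Centering and equalizing the cells.}
A sum of independent symmetric uniform variables has an even unimodal density.
Therefore $F$ occupies, in a cell with side lengths $g_1,\dots,g_{n-2}$, a volume of at most
\[
H(\vt g):=\vol\Bigl\{\vt z\in\prod_j[-g_j/2,\,g_j/2]\Bigm|\ \Bigl|\sum_jz_j\Bigr|\le h/2\Bigr\}.
\]
With the other side lengths fixed, $H(\vt g)=\int_{-g_j/2}^{g_j/2}\chi(z)\,dz$, where $\chi$ is a convolution of indicator functions of symmetric intervals.
Since $\chi$ is even and unimodal, $H$ is concave in $g_j$.
Jensen's inequality, applied to one coordinate at a time, gives
\[
\frac{\vol F}{\vol(\sigma Q)}
\le\frac{\prod_jm_j}{\prod_jL_j}\,H\Bigl(\frac{L_1}{m_1},\dots,\frac{L_{n-2}}{m_{n-2}}\Bigr)
=\Pr\Bigl[\,\Bigl|\sum_{j=1}^{n-2}\frac{kL_j}{m_j}U_j\Bigr|\le\frac{kh}2\Bigr].
\]
The right-hand side tends to $\Pr[|V|<a/t]$.
\end{proof}

\subsection{The tradeoff for one region}

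\begin{theorem}[Deviation, paradox size, and probability]\label{thm:main}
Fix a region $i$ and numbers $D>0$ and $\eps\ge0$.
Let $M_K$ be asymptotically proportional.
Suppose that $|x_i-q_i|\le D$ in all records and that $\pi_{ij}(M_K)\le\eps/K$ for all $j\ne i$.
Then
\begin{equation}\label{eq:main}
\limsup_{K\to\infty}\Pr[\vt s\in G_K]\le\Pr\Bigl[\,|U+s_iV|\le D+\frac\eps2\,s_i(1-s_i)\Bigr].
\end{equation}
If $D\ge1/2$ or $\eps=0$, equality is attained by a weighted Webster method in which only region $i$ is reweighted.
\end{theorem}

\begin{proof}
As in Lemma~\ref{lem:key}, we may assume that the census is uniform on a box $I\times Q$.
We restrict $M_K$ to this box and apply Lemma~\ref{lem:envelope} with $\omega=\eps/(2K)$.
Multiplying $p_i$ by $e^{\pm\omega}$ changes $q_i$ by $\pm\frac\eps2s_i(1-s_i)+o(1)$.
Fix $E>\frac\eps2\max_{t\in I}t(1-t)$, and regard $y$ as a function of $q=q_i$ on each line.
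For large $K$, \eqref{eq:sandwich} gives $y(q-E)\le x_i\le y(q+E)$ in every record.
Hence $G_K$ is contained in
\[
\Gamma_E:=\{y(q+E)\ge q-D\}\setminus\{y(q-E)>q+D\}.
\]
The second set here is contained in the first.
Translate the first by $E$ and the second by $-E$ along each line.
This changes their probabilities by $O(1/K)$ and turns them into $\{y\ge q-D-E\}$ and $\{y>q+D+E\}$.
Together with Lemma~\ref{lem:line}, we obtain
\begin{equation}\label{eq:gamma}
\Pr[\Gamma_E]=\Pr[\,|y-q|\le D+E\,]+o(1)=\E\,\psi_{D+E}(Y)+o(1).
\end{equation}
The function $\psi_{D+E}$ is a nonnegative mixture of indicator functions of symmetric open intervals.
By Lemma~\ref{lem:key} and the reverse Fatou lemma, the upper limit of \eqref{eq:gamma} is at most $\E\psi_{D+E}(s_iV)=\Pr[|U+s_iV|\le D+E]$.
Subdividing $I$ into short intervals and decreasing $E$ proves \eqref{eq:main}.

For sharpness, let $M_K$ consist of all records with $|x_i-q_i|\le D$ that the Webster method produces with $|\log w_i|\le\eps/(2K)$ and all other weights equal to one.
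This sequence is asymptotically proportional, and $\pi(M_K)\le\eps/K$ by Lemma~\ref{lem:easy}.
For $\eps=0$, equality in \eqref{eq:main} follows from Lemma~\ref{lem:janson}.

For $\eps>0$ and $D\ge1/2$, let $y$ be the Webster seat number of $i$, and take $0<E<\frac\eps2\min_{t\in I}t(1-t)$.
For large $K$, the admissible weights give region $i$ every integer from $y(q-E)$ to $y(q+E)$.
The interval $[q-D,q+D]$ contains an integer, so on $\Gamma_E$ it contains one of these values.
Thus $\Gamma_E\subseteq G_K$ within the box.
The first equality in \eqref{eq:gamma} and Lemma~\ref{lem:janson} give the matching lower bound, again after subdividing $I$.
\end{proof}

The theorem bounds the inverse value of~\cite{KNI} from below, whatever quota rule is used and whatever divisor method it is compared with.

\begin{corollary}\label{cor:opt}
For each $K$, choose any criteria $\vt d$ and any measurable function assigning to each census an apportionment that satisfies quota.
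Then, for every region $i$ and every $t\ge0$,
\[
\liminf_{K\to\infty}\Pr[K\cdot\OPT>t]\ge\Pr[\,|U+s_iV|>1+t\,s_i(1-s_i)\,].
\]
\end{corollary}

\begin{proof}
By \eqref{eq:opt} and Lemma~\ref{lem:easy}, the records with $K\cdot\OPT\le t$ form a rule with $K\pi\le2t+o(1)$.
Apply Theorem~\ref{thm:main} with $D=1$, and let $\eps$ decrease to $2t$.
\end{proof}

\begin{example}
Let $n=4$ and $\vt s=(0.7,0.1,0.1,0.1)$.
Then $\lambda^*=10/3$ and $\eps^*=40/21$.
Near $\vt s$, every quota rule therefore has paradoxes of size at least $(40/21-o(1))/K$.
Furthermore, $\Pr[|U+0.7V|>1]=2(0.2)^3/(6\cdot0.7^2)=4/735$.
To remove all paradoxes from any quota rule, one must thus discard about $0.54$ percent of the censuses close to $\vt s$, or more.
\end{example}

\subsection{All regions at once}

Let $P_{\mathrm W}=\Pr[\,|X_i|\le1\text{ for all }i\,]$ be the limiting probability that the Webster method satisfies quota.
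Restricting the Webster method to such censuses gives a rule that satisfies both axioms.

\begin{theorem}[Largest domain of the two axioms]\label{thm:joint}
There is an absolute constant $C$ such that, for every $n\ge3$, every density on $\Delta$, and every sequence of quota rules with $\pi(M_K)=0$,
\[
\limsup_{K\to\infty}\Pr[\vt s\in G_K]\le P_{\mathrm W}+Cn^{-1/18}.
\]
The error term can be omitted if, almost surely, at most one share exceeds $1/(n-2)$.
This is always the case for $n=4$.
\end{theorem}

\begin{proof}
By taking mixtures and $L^1$-limits, we may assume that the density is smooth with small compact support.
After relabeling, we may assume that $s_1>\dots>s_n$ on the support and that each $s_i$ varies there by a factor of at most $1+1/n$.
Let $s_i^-$ be the minimum of $s_i$ on the support, and restrict $M_K$ to the support.

Theorem~\ref{thm:main} bounds the upper limit by $\Pr[|U+s_1V|\le1]$.
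If $s_2\le1/(n-2)$, then $|X_i|\le1$ for all $i\ge2$, so this bound equals $P_{\mathrm W}$.
This proves the second assertion.
If $s_1\ge n^{-4/9}$ somewhere on the support, the same bound is $O(n^{4/9-1/2})=O(n^{-1/18})$.

We may thus assume that $n$ is large and that $s_1\le n^{-4/9}$.
Put
\[
b=\lceil n^{1/9}\rceil,\qquad L=n^{1/6},\qquad \eta=bLn^{-4/9},\qquad \Psi=\E\prod_{i\le b}\psi_1(s_i^-V).
\]
The numbers $b\eta$, $b/L$, $b^2s_1$, $b/\sqrt n$, and $b^{-1/2}$ are all $O(n^{-1/18})$.
We compare both sides of the claimed inequality with $\Psi$.

\emph{An arbitrary rule.}
For $i\le b$, let $y_i$ and $Y_i$ be the function and the offset given by Lemma~\ref{lem:envelope} with $\omega=0$.
By \eqref{eq:sandwich}, we have $x_i=y_i$ except at finitely many points of each line.
Hence, up to a null set, $G_K$ is contained in the event that $|y_i-q_i|\le1$ for all $i\le b$.

Let $Z_1,\dots,Z_b$ be independent and uniform on $[0,L]$.
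Consider the censuses obtained by normalizing
\[
\tilde{\vt p}=\vt s+\frac1K\sum_{i\le b}Z_i\vt e_i,\qquad \vt p^{(i)}=\vt s+\frac1KZ_i\vt e_i .
\]
Since the density is smooth, each has a law within total variation distance $O(1/K)$ of that of $\vt s$.
The implied constant here may depend on $n$ and on the density.

For large $K$, we have $0\le q_i(\vt p^{(i)})-q_i(\tilde{\vt p})\le\eta$.
By monotonicity, $y_i(\vt p^{(i)})-y_i(\tilde{\vt p})$ is a nonnegative integer.
Its mean is at most $\eta+o(1)$, because the means of $y_i-q_i$ at the two censuses differ by $o(K)\cdot O(1/K)$.
It is therefore zero except with probability $\eta+o(1)$, and
\[
\Pr[\vt s\in G_K]\le\Pr\bigl[\,|y_i(\vt p^{(i)})-q_i(\vt p^{(i)})|\le1+\eta\text{ for all }i\le b\,\bigr]+b\eta+o(1).
\]
Given $\vt s$, the censuses $\vt p^{(i)}$ are independent.
Each lies on a line of region $i$, and its quota $q_i$ is, up to $o(1)$ in total variation, uniform on an interval of length $(1-s_i)L$.
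Put $A_i=\psi_1(Y_i(\vt p^{(i)}))$.
By Lemma~\ref{lem:line} and $\psi_{1+\eta}\le\psi_1+2\eta$, the $i$th event has conditional probability at most $\E[A_i\mid\vt s]+O(\eta+1/L)+o(1)$.
Multiplying these bounds gives
\[
\Pr[\vt s\in G_K]\le\E\prod_{i\le b}A_i+O(n^{-1/18})+o(1).
\]
As in the Hardy--Littlewood rearrangement inequality,
\[
\E\prod_{i\le b}A_i=\int_{[0,1]^b}\Pr[A_i>a_i\text{ for all }i]\,d\vt a\le\int_{[0,1]^b}\min_i\Pr[A_i>a_i]\,d\vt a .
\]
By Lemma~\ref{lem:key}, the upper limit of $\Pr[A_i>a_i]$ is at most $\Pr[\psi_1(s_i^-V)>a_i]$.
These last events are upper bounds on $|V|$, so they are nested, and the integral of their least probability is $\Psi$.
Therefore $\limsup_K\Pr[\vt s\in G_K]\le\Psi+O(n^{-1/18})$.

\emph{The Webster method.}
Fix $\vt s$ in the support, and use the notation of Lemma~\ref{lem:janson}.
Put $\tau=\sum_{j>b}U_j$ and $R=1/(2s_b)$.
Both $V$ and $\sum_j\tilde U_j$ are within $b$ of $\tau$.
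Hence $|X_i|\le1$ for all $i\in N$ whenever
\[
J>b,\qquad |\tau|\le R-b,\qquad |s_i\tau-U_i|\le1-bs_1\quad(i\le b).
\]
Since $\Pr[J\le b]\le bs_1$ and $U_1,\dots,U_b$ are independent of $\tau$, these conditions hold with probability at least
\[
\E\Bigl[\mathbf 1\{|\tau|\le R-b\}\prod_{i\le b}\psi_1(s_i\tau)\Bigr]-O(b^2s_1).
\]
We bound the effect of the indicator in three ranges.
The event $R-b<|\tau|<R$ has probability $O(b/\sqrt n)$.
The density of $|\tau|$ is nonincreasing, so it is at most $1/R$ beyond $R$, and the event $R\le|\tau|\le(1+b^{-1/2})R$ has probability at most $b^{-1/2}$.
For larger $|\tau|$, every factor is at most $1-b^{-1/2}/2$, and the product is at most $e^{-\sqrt b/2}$.

Thus the indicator can be removed at a cost of $O(n^{-1/18})$.
Replacing each $s_i\tau$ by $s_i^-V$ costs a further $O(b^2s_1)$.
Averaging over $\vt s$ gives $P_{\mathrm W}\ge\Psi-O(n^{-1/18})$.
\end{proof}

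\begin{remark}
The conflict between the axioms has two thresholds.
It first appears when $s_{\max}$ exceeds $1/(n-2)$, by Corollary~\ref{cor:quota}.
It becomes typical only when $s_{\max}$ is of order $1/\sqrt n$.
Indeed, if $s_{\max}\sqrt n\to0$, then $P_{\mathrm W}\to1$ by Lemma~\ref{lem:janson}.
If $s_{\max}\sqrt n\to\infty$, then by Theorem~\ref{thm:main} the two axioms can hold together only on sets of vanishing probability.
\end{remark}

\section{Application to the prefectures of Japan}
\label{sec:japan}

We evaluate the limiting constants for the $n=47$ prefectures, using the 2020 populations tabulated in~\cite{KNI}.
At the actual house size $K=289$, the smallest quota is only about $1.3$.
The figures below therefore describe this population profile in a large house and are not guarantees for $K=289$.

\paragraph{Size of the paradoxes}
Tokyo has share $0.109$, and twelve prefectures have shares above $1/45$.
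The equation in Corollary~\ref{cor:quota} gives $\lambda^*\approx126.6$ and $\eps^*\approx117.4$.
The optimal rule shifts the quota of prefecture $i$ by $\min\{1,\lambda^*s_i\}\tau$ before rounding.
For the ten smallest prefectures, the shift is proportional to population, as in the Webster method.
For the other 37, it is a common constant, as in the method of largest remainders.
Using a common shift for all 47 prefectures would raise $\max_{i,j}|c_i-c_j|$ from $117.4$ to $205.1$.

\paragraph{Frequency of the paradoxes}
For Tokyo, a normal approximation to $V$ gives $\Pr[|U+s_iV|>1]\approx10^{-3}$.
By Theorem~\ref{thm:main}, any quota rule must discard at least this fraction of the nearby censuses to be free of paradoxes involving Tokyo.
It is the same fraction on which the Webster method takes Tokyo out of quota.

\section{Conclusion}
\label{sec:conclusion}

For a whole rule, the reweighting found by inverse optimization is equivalent to the size of the population paradox.
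This yields quantitative forms of both theorems of Balinski and Young.
A rule with small paradoxes is close to a divisor method.
In a large house, the best compromises between quota and monotonicity, in the worst case and for each region under a random census, are weighted Webster methods.

Three points remain open.
The constant $11$ in Theorem~\ref{thm:stability} is unlikely to be optimal.
Theorems~\ref{thm:frontier}--\ref{thm:joint} are limits as $K\to\infty$, and the optimal rules for a given small house may differ.
Finally, we have not removed the error term in Theorem~\ref{thm:joint} when several shares exceed $1/(n-2)$, and we do not know whether the Webster method is exactly optimal in that case.

\end{document}
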